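# Sharp Risk Bounds for Predicting a Missing Coordinate Using a Power Inverse Wishart Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimated covariance matrix is often used to predict a missing measurement from the observed ones. With the inverse Wishart maximum a posteriori (MAP) estimator this is ridge regression, but with a power inverse Wishart prior of power $q\ge2$ the predictor is nonlinear in the response. We determine its excess risk up to constant factors for one missing coordinate of normal data. The dimension, the covariance matrix and the scale matrix of the prior are arbitrary, provided that the signal-to-noise ratio is bounded and the sample size exceeds a constant. If $R_q$ is the relative excess risk under the best non-random tuning, then
$$c\,R_1^{2q/(q+1)}\le R_q\le C\,R_1,$$
where the constants depend only on $q$ and the bound on the signal-to-noise ratio. Both bounds are attained by examples with more variables than observations.

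## 1. Introduction

In studies of shapes and other curves, there are often more measurements on each subject than there are subjects. If a measurement is missing for a new subject, the usual formula for predicting it requires the inverse of a singular matrix. Nielsen and Sporring [9] met this problem when reconstructing part of the outline of a femoral notch. They used the MAP estimator from their power inverse Wishart prior, which reduces to the inverse Wishart prior when the power $q$ is 1. The case $q=2$ is also known as the ridge precision estimator [12]. The theory in [9] does not concern prediction, and the choice of $q$ is left open. It is therefore natural to ask how much can be gained by taking $q>1$.

In this paper we answer this question for one missing coordinate of normal data with bounded signal-to-noise ratio. We derive a representation of the predictor in section 2 and approximate it by a linear one in section 3. Our main result, in section 4, gives matching upper and lower bounds on its risk in finite samples. In section 5 we show that the power $q$ can raise the best inverse Wishart excess risk to the exponent $2q/(q+1)$, but no further. We also give a simple condition under which the gain is at most a constant factor. Rates for polynomially decaying eigenvalues are derived in section 6.

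## 2. Maximum A Posteriori Prediction

Consider $n+1$ independent observations from $N_p(\mu,\Sigma)$, where $\mu$ is unknown and $\Sigma$ is positive definite. Split each observation as $(x,y)$, with $x\in\mathbb R^d$, $y\in\mathbb R$ and $d=p-1\geq1$. Put
$$b=\Sigma_{xx}^{-1}\Sigma_{xy},\qquad \sigma^2=\Sigma_{yy}-\Sigma_{yx}b .$$
Fix a positive definite matrix $\Psi$, and let $b_0$ and $\psi$ be the corresponding quantities computed from $\Psi$. For a positive integer $q$, the power inverse Wishart prior with parameters $(\alpha\Psi,m,q)$ has density proportional to
$$|\Sigma|^{-(qm+p+1)/2}\exp\left(-\tfrac12\operatorname{tr}\big((\alpha\Psi\Sigma^{-1})^q\big)\right).$$
Let $\hat\Sigma$ be the MAP estimator when $\mu$ has a flat prior, and put $\hat b=\hat\Sigma_{xx}^{-1}\hat\Sigma_{xy}$.

**Definition 1.** For an independent new observation $(x_*,y_*)$, the MAP predictor is $\hat y=\bar y+\hat b^\top(x_*-\bar x)$. Its relative excess risk is $\mathcal R_q=E(\hat y-y_*)^2/\sigma^2-1$. We let $R_q$ denote the infimum of $\mathcal R_q$ over non-random $\alpha>0$ and $m\ge p$.

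Throughout the paper we assume that the signal-to-noise ratio is bounded:
$$(b-b_0)^\top\Sigma_{xx}(b-b_0)\le K\sigma^2. \tag{1}$$
We also assume $n\ge n_0$. Unless otherwise stated, $n_0$, $c$ and $C$ are positive constants depending only on $K$ and the powers involved. We write $A\asymp B$ if $cB\le A\le CB$. Scalars added to matrices stand for multiples of $I$, and inequalities between matrices refer to the positive semi-definite ordering.

The MAP estimator is equivariant when the data and $\Psi$ undergo the same invertible linear transformation. Replace $y$ by $(y-b_0^\top x)/\sigma$, and $x$ by a suitable rotation of $\sqrt\psi\,\Psi_{xx}^{-1/2}x/\sigma$. This leaves $\mathcal R_q$ unchanged. After absorbing a scalar in $\alpha$, we obtain the *standard form*
$$\Psi=I,\qquad \sigma=1,\qquad \Sigma_{xx}=\Gamma=\operatorname{diag}(\lambda_1,\dots,\lambda_d).$$
The $\lambda_j$ are the eigenvalues of the original $(\psi/\sigma^2)\Psi_{xx}^{-1}\Sigma_{xx}$. We work in these coordinates and put $\theta_j^2=\lambda_jb_j^2$, so that (1) reads $\sum_j\theta_j^2\le K$.

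The unbiased sample covariance matrix may be written as $S=D^\top D/n$, where $D=(X,y)$ has $n$ independent $N_p(0,\Sigma)$ rows. The columns of $X$ are $\sqrt{\lambda_j}\,z_j$, and $y=Xb+\varepsilon$, where $z_1,\dots,z_d,\varepsilon$ are independent standard normal vectors. Put
$$T=X^\top X/n,\qquad G=XX^\top/n,\qquad G_j=G-\lambda_jz_jz_j^\top/n .$$
Write $\|v\|_\Gamma^2=v^\top\Gamma v$. As the sample mean is independent of $S$,
$$\mathcal R_q=\frac1{n+1}+\frac{n+2}{n+1}\,E\|\hat b-b\|_\Gamma^2. \tag{2}$$

By the eigenvalue equation in [9, section 4], $\hat\Sigma=\gamma f(S)$. Here $\gamma=n/(n+p+qm+2)$, and $f(s)$ is the positive solution of
$$f(s)=s+\beta^qf(s)^{1-q},\qquad \beta^q=q\alpha^q\gamma^{1-q}/n. \tag{3}$$
The shrinkage factor $\gamma$ cancels in $\hat b$. Hence the predictor depends on $\alpha$ and $m$ only through the *floor* $\beta=f(0)$, which may take any positive value, and we write $\mathcal R_q(\beta)$.

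Let $f[s,t]=(f(s)-f(t))/(s-t)$, with $f[s,s]=f'(s)$. Let $e$ be the last unit vector in $\mathbb R^p$, and define a random probability measure $\pi$ on the eigenvalues of $S$ by
$$\int a\,d\pi=\frac{e^\top a(S)f(S)^{-1}e}{e^\top f(S)^{-1}e}. \tag{4}$$

**Theorem 1.** *In standard form,*
$$\hat b=f(T)^{-1}w(T)X^\top y/n,\qquad\text{where}\quad w(s)=\int f[s,t]\,\pi(dt).$$

*Proof* Put $\Omega=f(S)^{-1}$, so that $\hat b=-\Omega_{xy}/\Omega_{yy}$. Let $Tv=sv$ and $\tilde v=(v,0)$. Then $(S-s)\tilde v=(v^\top S_{xy})e$ and $e^\top\tilde v=0$. Since
$$\frac1{f(t)}-\frac1{f(s)}=-\frac{f[s,t]}{f(s)f(t)}\,(t-s),$$
we get
$$e^\top\Omega\tilde v=-\frac{v^\top S_{xy}}{f(s)}\;e^\top f[s,S]f(S)^{-1}e .$$
Thus $v^\top\hat b=w(s)\,v^\top S_{xy}/f(s)$ for every eigenvector $v$ of $T$. ∎

For $q=1$ we have $f(s)=s+\beta$ and $w=1$, which gives ridge regression. For $q\ge2$ the function $w$ depends on $y$, so the theory of linear spectral regularization [1] does not apply directly. The predictor also differs from that of Witten and Tibshirani [13], who regularize the $x$-block in a separate first step.

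## 3. Regularization: Floor and linearization

In this section we show that $w$ may usually be replaced by its expectation. From (3),
$$\max(s,\beta)\le f(s)\le s+\beta,\qquad f'=\frac1{1+(q-1)(\beta/f)^q},\qquad f''=\frac{q(q-1)\beta^q(f')^3}{f^{q+1}}.$$
Hence $f$ is convex, and $w$ is non-decreasing with $1/q\le w\le1$ and $w(\infty)=1$. Moreover,
$$|f''(s)|\le C\beta^2(s+\beta)^{-3},\qquad |f'''(s)|\le C\beta^2(s+\beta)^{-4}.$$
Differentiate $f[s,t]=\int_0^1f'(zs+(1-z)t)\,dz$ under the integral sign. The number $zs+(1-z)t+\beta$ is at least $zs+\beta$ and at least $(1-z)(t+\beta)$. As $\int_0^1z\beta^2(zs+\beta)^{-3}dz=\beta/(2(s+\beta)^2)$, we obtain
$$|\partial_sf[s,t]|\le\frac{C\beta}{(s+\beta)^2},\qquad |\partial_t\partial_sf[s,t]|\le\frac{C\beta}{(s+\beta)^2(t+\beta)}. \tag{5}$$

It is known from ridge regression that many small eigenvalues act as an additional floor [11]. We measure this effect as follows.

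**Definition 2.** For $i=1,2$ put $N_i(t)=\sum_j\min(1,\lambda_j/t)^i$. The *implicit floor* is
$$\kappa=\inf\{t>0:N_1(t)\le n/4\}.$$
If $\kappa>0$, the spectrum is called *wide* when $N_1(\kappa/16)\ge2n$, and *narrow* otherwise.

If $\kappa>0$ and exactly $k$ of the $\lambda_j$ are at least $\kappa/16$, then $n/4=N_1(\kappa)\le k+N_1(\kappa/16)/16$. A narrow spectrum therefore has $k>n/8$, and
$$N_2(t)/n\ge c\,(\kappa/t)^2\qquad\text{for }t\ge\kappa. \tag{6}$$

Put $\ell=\max(\beta,\kappa)$ and $\Xi=\ell\,\|(G+\beta)^{-1}\|$. Let $\Theta$ be the smallest number such that $\Sigma+\ell\le\Theta(S+\ell)$. Then also $\Gamma+\ell\le\Theta(T+\ell)$. We show in the appendix that
$$E\,\Theta^{16}\le C,\qquad\text{and, for a wide spectrum,}\qquad E\big(\kappa\|G_j^{-1}\|\big)^{16}\le C\ \text{ for all }j. \tag{7}$$
In particular, $E\,\Xi^{16}\le C$ if $\beta\ge\kappa$ or the spectrum is wide.

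As a preliminary for the next proof, recall the formula for the derivative of a smooth matrix function [2, chapter V]. For fixed vectors $v,v'$ we have $d(v^\top\chi(S)v')=\operatorname{tr}(M\,dS)$. In an eigenbasis of $S$, with eigenvalues $t_k$,
$$M_{kl}=\tfrac12\chi[t_k,t_l]\,(v_kv'_l+v'_kv_l). \tag{8}$$
If $D=Z\Sigma^{1/2}$, the gradient with respect to the standard normal matrix $Z$ is $2DM\Sigma^{1/2}/n$. Its squared norm is $4\operatorname{tr}(MSM\Sigma)/n$.

Suppose that $|\chi'(t)|\le C(t+\beta)^{-2}$. Then $|\chi[s,t]|\le C(s+\beta)^{-1}(t+\beta)^{-1}$, and it follows that
$$\big|\nabla\,v^\top\chi(S)v\big|^2\le\frac{C\Theta}n\;v^\top S(S+\beta)^{-2}v\;\cdot\;v^\top(S+\ell)(S+\beta)^{-2}v. \tag{9}$$
The same formulas hold with $(X,T,\Gamma)$ in place of $(D,S,\Sigma)$. We combine them with the Gaussian Poincaré inequalities $E|F-EF|^k\le CE|\nabla F|^k$ for $k=2,4$ (see [10]).

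**Theorem 2.** *Put $\bar w(s)=Ew(s)$ and $\tilde b=f(T)^{-1}\bar w(T)X^\top y/n$. Assume (1) and $n\ge n_0$. If $\beta\ge\kappa$ or the spectrum is wide, then $E\|\hat b-\tilde b\|_\Gamma^2\le C/n$, and*
$$\mathcal R_q(\beta)\asymp\frac1n+E\|\tilde b-b\|_\Gamma^2 .$$

*Proof* Put $g=e^\top(S+\beta)^{-1}e$. The Schur complement formula gives
$$\beta g=\big(1+y^\top(G+\beta)^{-1}y/n\big)^{-1}.$$
Differentiating with respect to $\beta$, we find
$$e^\top S(S+\beta)^{-2}e=\frac{y^\top(G+\beta)^{-2}y/n}{(1+y^\top(G+\beta)^{-1}y/n)^2}\le\|(G+\beta)^{-1}\|\,\beta g .$$
Also $e^\top(S+\ell)(S+\beta)^{-2}e\le\ell g/\beta$. For $v=e$, the right hand side of (9) is therefore at most $C\Theta\Xi g^2/n$.

Fix $s$. By (5), $w'(s)=\beta(s+\beta)^{-2}J$, where $J=\int a\,d\pi$ for a non-random function with $|a(t)|\le C$ and $|a'(t)|\le C/(t+\beta)$. The bound (9) applies to both the numerator and the denominator of (4), and the denominator is at least $g$. Hence $|\nabla J|^2\le C\Theta\Xi/n$, and $E|J-EJ|^4\le C/n^2$ by (7). Since $w(\infty)=1$ and $\int_0^\infty\beta(s+\beta)^{-2}ds=1$, Minkowski's inequality yields
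$$E\sup_s|w(s)-\bar w(s)|^4\le C/n^2 .$$
Every eigenvalue $s$ of $G$ satisfies $s(s+\ell)/f(s)^2\le1+2\Xi$. Thus
$$\|\hat b-\tilde b\|_\Gamma^2\le\Theta\,(1+2\Xi)\,\frac{|y|^2}n\,\sup_s|w(s)-\bar w(s)|^2 .$$
As $|y|^2$ is a $\chi^2_n$ variable multiplied by at most $K+1$, Hölder's inequality gives the first claim. The second follows from (2). ∎

The bias of $\tilde b$ is governed by $r(s)=1-s\bar w(s)/f(s)$. From $s/f=1-(\beta/f)^q$ and (5),
$$r(0)=1,\qquad r\ge0,\qquad |r'(s)|\le C\beta(s+\beta)^{-2}. \tag{10}$$
To find the size of $r$, let $k(s)=f(s)-s=\beta^qf(s)^{1-q}$. This function is convex and non-increasing, and $|k'|\le(q-1)k/f$. With $z=\min(s,t)$,
$$f(s)-sf[s,t]=k(z)-z\,k[s,t]\in[k(z),\,qk(z)],$$
and $k(z)=\max(k(s),k(t))$. Divide by $f(s)$, integrate with respect to $\pi$ and take expectations. This gives
$$r(s)\asymp u(s)^q+\eta\,u(s),\qquad\text{where}\quad u(s)=\frac\beta{s+\beta},\quad \eta=E\int u^{q-1}d\pi. \tag{11}$$
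The first term is small for large eigenvalues, and more so for larger $q$. The second has the shape of the ridge bias. It appears because the prior regularizes $y$ together with $x$.

## 4. Prediction risk

Put $u_j=\min(1,\beta/\lambda_j)$ for $1\le j\le d$, and $u_0=\min(1,\beta)$. Define
$$B_q(\beta)=\sum_{j=1}^d\theta_j^2\,u_j^2\max(u_j,u_0)^{2q-2},\qquad \mathcal E_q(\beta)=B_q(\beta)+B_1(\kappa)+\frac{1+N_2(\beta)}n,$$
with $B_1(0)=0$. Note that $\mathcal E_q(\beta)\le2K+2$ for $\beta\ge\kappa$.

For $q=1$, bounds of the following form are known [3, 11, 15]. For higher order linear filters, matching bounds have been obtained asymptotically under power law assumptions [7]. To our knowledge, no such bounds were available for the MAP predictor with $q\ge2$.

**Theorem 3.** *Assume (1) and $n\ge n_0$, and let $p$ be arbitrary. For $\beta>0$,*
$$\mathcal R_q(\beta)\asymp\mathcal E_q(\beta)\quad\text{if }\beta\ge\kappa,\qquad\qquad \mathcal R_q(\beta)\ge c\,\mathcal E_q(\kappa)\quad\text{if }\beta<\kappa .$$
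*Consequently,*
$$R_q\asymp\inf\{\mathcal E_q(\beta):\beta\ge\kappa,\ \beta>0\}. \tag{12}$$

*Proof* Until the last step we assume that $\beta\ge\kappa$ or that the spectrum is wide, so that theorem 2 applies. We have
$$\tilde b-b=-r(T)b+f(T)^{-1}\bar w(T)X^\top\varepsilon/n.$$
Put $\rho_{ij}=r(T)_{ij}$ and $a_j(t)=[T(T+t)^{-2}]_{jj}$. We use the sign symmetry of the columns of $X$, a device familiar from ridge regression [15]. Changing the sign of one column shows that $E\rho_{ij}\rho_{ik}=0$ for $j\ne k$. Since $\bar w(s)/f(s)\asymp1/(s+\beta)$,
$$E\|\tilde b-b\|_\Gamma^2\asymp\sum_{i,j}\lambda_ib_j^2\,E\rho_{ij}^2+\frac1n\sum_j\lambda_j\,Ea_j(\beta). \tag{13}$$

*Step 1: The noise term.* We show that, for every spectrum,
$$\sum_j\lambda_j\,Ea_j(\ell)\asymp N_2(\ell). \tag{14}$$
Put $g_j=[(T+\ell)^{-1}]_{jj}$. As $a_j(\ell)\le\min(g_j,T_{jj}/\ell^2)$,
$$g_j\le\frac\Theta{\lambda_j+\ell},\qquad a_j(\ell)\le4\Big(\Theta+\frac{|z_j|^2}n\Big)\frac{\lambda_j}{(\lambda_j+\ell)^2}. \tag{15}$$
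This gives the upper bound.

For the lower bound, the Cauchy–Schwarz inequality and the Sherman–Morrison formula give
$$\lambda_j\,Ea_j(\ell)\ge\big(E[T(T+\ell)^{-1}]_{jj}\big)^2=\Big(E\frac{\lambda_jY}{\ell+\lambda_jY}\Big)^2,\qquad Y=\frac\ell n\,z_j^\top(G_j+\ell)^{-1}z_j .$$
By concavity, $E\operatorname{tr}T(T+\ell)^{-1}\le N_1(\ell)\le n/4$. Hence $EY\ge3/4$, while $EY^2\le E|z_j|^4/n^2\le3$. The Paley–Zygmund inequality shows that $P(Y\ge3/8)\ge c$, and (14) follows.

*Step 2: The lower bounds.* Since $a_j(\beta)\ge a_j(\ell)$, we now have
$$\mathcal R_q(\beta)\ge c\Big(\sum_j\theta_j^2(E\rho_{jj})^2+\frac{1+N_2(\ell)}n\Big).$$
The measure $\pi$ is the spectral measure of $S$ at $e$, reweighted by the decreasing function $1/f$. Its mean is therefore at most $S_{yy}$. By Jensen's inequality, $\eta\ge u(K+1)^{q-1}\ge cu_0^{q-1}$ and $E[u(T)^k]_{jj}\ge u(\lambda_j)^k$ for $k\geq1$. It follows from (11) that
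$$E\rho_{jj}\ge c\,(u_j^q+u_0^{q-1}u_j),$$
so $\mathcal R_q(\beta)\ge cB_q(\beta)$.

If the spectrum is wide, we use that $r(T)$ dominates the projection onto the null space of $T$, by (10). The $j$th diagonal element of this projection is $(1+\lambda_jz_j^\top G_j^{-1}z_j/n)^{-1}$. By (7) and Jensen's inequality, $E\rho_{jj}\ge(1+C\lambda_j/\kappa)^{-1}$. Hence $\mathcal R_q(\beta)\ge cB_1(\kappa)\ge cB_q(\kappa)$.

If the spectrum is narrow and $\beta\ge\kappa$, we split the sum defining $B_1(\kappa)$ at $\lambda_j=\beta$. By (6),
$$B_1(\kappa)\le B_q(\beta)+K(\kappa/\beta)^2\le B_q(\beta)+CN_2(\beta)/n .$$
This proves the lower bounds in the cases considered so far.

*Step 3: Fluctuations.* In this step and the next, $\beta\ge\kappa$, so $\ell=\beta$. By (10), we may apply (9) to $r/\beta$. This gives $|\nabla\rho_{jj}|^2\le C\Theta/n$, so $\operatorname{Var}\rho_{jj}\le C/n$.

Now let $i\ne j$ and $\lambda_i\le\lambda_j$. The entry $\rho_{ij}$ is an odd function of $z_i$, so we apply the Poincaré inequality in $z_i$ alone. The gradient is $2\sqrt{\lambda_i}\,XMe_i/n$, where $M$ is given by (8) for the function $r$ and the unit vectors $e_i,e_j$. Let $(s_k,v_k)$ be the eigenpairs of $T$. By (10) and the Cauchy–Schwarz inequality,
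$$|v_k^\top Me_i|\le\frac{C\beta}{s_k+\beta}\Big(|v_k^\top e_i|\sqrt{g_ig_j}+|v_k^\top e_j|\,g_i\Big).$$
Consequently, by (15),
$$E\rho_{ij}^2\le\frac{C\lambda_i\beta^2}n\,E\big(a_i(\beta)g_ig_j+a_j(\beta)g_i^2\big)\le\frac Cn\,\frac{\lambda_i\lambda_j\beta^2}{(\lambda_i+\beta)^2(\lambda_j+\beta)^2}.$$
The last inequality uses $\lambda_i/(\lambda_i+\beta)\le\lambda_j/(\lambda_j+\beta)$. The final bound is symmetric, so it holds for all $i\ne j$. Summing, we get
$$\sum_{i,j}\lambda_ib_j^2\,E\rho_{ij}^2\le\sum_j\theta_j^2(E\rho_{jj})^2+C\,\frac{1+N_2(\beta)}n. \tag{16}$$

*Step 4: Expectations.* Put $\delta=(1+N_1(\beta))/n$, $U=u(\Sigma)$, $V=u(S)$ and $\Delta=S-\Sigma$. We claim that for every fixed vector $v$,
$$E\,v^\top V^qv\le v^\top U^qv+C\delta\,v^\top Uv. \tag{17}$$
We have $V-U=-U\Delta V/\beta=-V\Delta U/\beta$. Telescoping twice gives
$$V^q=U^q-\beta^{-1}\sum_{i+j=q+1}U^i\Delta U^j+\beta^{-2}\sum_{i+j+k=q+2}U^i\Delta V^k\Delta U^j,$$
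where all indices are at least 1. The first sum has expectation zero. Since $V^k\le\Theta\beta(\Sigma+\beta)^{-1}$, each term of the second sum contributes at most $\Theta|W_i||W_j|/\beta$ to $v^\top V^qv$, where $W_i=(\Sigma+\beta)^{-1/2}\Delta U^iv$.

The vector $W_i$ is an average of $n$ independent centred vectors. Interlacing gives $\operatorname{tr}\Sigma(\Sigma+\beta)^{-1}\le n\delta$, so
$$E|W_i|^2\le3\delta\,v^\top U^i\Sigma U^iv\le3\delta\beta\,v^\top Uv .$$
As $W_i$ is a quadratic polynomial in normal variables, $E|W_i|^4\le C(E|W_i|^2)^2$. This proves (17). The same argument applies to $T$ and $\Gamma$, and (11) yields
$$E\rho_{jj}\le C\big(u_j^q+(\eta+\delta)u_j\big). \tag{18}$$

Put $m_k=u_0^k+\sum_j\theta_j^2u_j^k$. We next show that
$$\eta\le C(m_{q-1}+\delta). \tag{19}$$
This is trivial for $q=1$, so let $q\ge2$. We have
$$\int u^{q-1}d\pi\le\min\big(1,\ 2e^\top V^qe/e^\top Ve\big),\qquad e^\top Ve\ge u(S_{yy}).$$
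Also $P(S_{yy}>2K+2)\le2/n$. Therefore $\eta\le CE(e^\top V^qe)/u_0+2/n$.

Block inversion gives $U=U_0+\omega hh^\top$, where
$$U_0=\operatorname{diag}(u(\Gamma),0),\qquad h=\big(-(\Gamma+\beta)^{-1}\Gamma b,\ 1\big),\qquad \omega=e^\top Ue\le\frac\beta{1+\beta}\le u_0 .$$
Since $U_0e=0$, expanding the power gives
$$e^\top U^qe=\omega\sum\prod_i\big(\omega\,h^\top U_0^{k_i-1}h\big),$$
where the sum is over sequences of positive integers $k_i$ with sum $q-1$. The $i$th factor is at most $m_{k_i}$, because $\beta h_j^2\le\theta_j^2u_j$ for $j\le d$. By Hölder's inequality and $m_0\le K+1$, each product is at most $Cm_{q-1}$. Together with (17), this proves (19).

Hölder's inequality also gives
$$\Big(\sum_j\theta_j^2u_j^{q-1}\Big)^2B_1(\beta)\le K^2\sum_j\theta_j^2u_j^{2q}.$$
Hence (18) and (19) imply
$$\sum_j\theta_j^2(E\rho_{jj})^2\le C\big(B_q(\beta)+\delta^2B_1(\beta)\big).$$
At most $n/4$ of the $\lambda_j$ are at least $\kappa$, and the others sum to at most $n\kappa/4$. Thus
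$$N_1(\beta)/n\le\sqrt{N_2(\beta)/n}+\kappa/\beta.$$
Since $(\kappa/\beta)^2B_1(\beta)\le B_1(\kappa)$, we get $\delta^2B_1(\beta)\le C\mathcal E_q(\beta)$. With (13), (14) and (16), this proves the upper bound.

*Step 5: A narrow spectrum with $\beta<\kappa$.* Here it suffices to show that $E\|\hat b-b\|_\Gamma^2\ge c$. By theorem 1,
$$\Gamma^{1/2}\hat b=A\,w(G)y,\qquad A=\Gamma^{1/2}X^\top f(G)^{-1}/n.$$
Since $f(s)\le s+\kappa$, the singular values of $A$ dominate those of $A_0=\Gamma^{1/2}X^\top(G+\kappa)^{-1}/n$. We have $\|A_0\|^2\le\Theta/n$ and $\|A_0\|_F^2\le\Theta$, whereas $E\|A_0\|_F^2\ge c$ by (6) and (14). By (7) and the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have both $\|A_0\|_F^2\ge c$ and $\Theta\le C$. On this event $A$ has at least $k=\lceil c_1n\rceil$ singular values of size at least $c_1/\sqrt n$, for a constant $c_1>0$.

Condition on such an $X$. By the singular value decomposition, there are a $k\times n$ matrix $P$ with orthonormal rows and a vector $v$, both depending only on $X$, such that
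$$\|\hat b-b\|_\Gamma\ge c_1n^{-1/2}\,|Pw(G)y-v| .$$
Let $L$ be a fixed integer, and round the eigenvalues of $w(G)$ up to multiples of $1/L$. As $w$ is monotone, the resulting matrix belongs to a set of at most $(n+1)^L$ matrices $W\ge I/q$, and this set depends only on $X$.

For each such $W$, the vector $PWy$ is conditionally normal with covariance at least $I/q^2$. By Anderson's inequality,
$$P\big(|PWy-v|\le\sqrt k/(2q)\ \big|\ X\big)\le P(\chi_k^2\le k/4)\le \exp(-cn).$$
Rounding changes $Pw(G)y$ by at most $|y|/L$, and $|y|^2\le2(K+1)n$ outside an event of unconditional probability at most $2/n$. Choose $L$ large, and then $n_0$ large. A union bound gives $\|\hat b-b\|_\Gamma\ge c$ with probability at least $c$. ∎

## 5. Comparison of powers

Other methods are known to be at most a constant factor worse than ridge regression and sometimes much better. Dhillon et al. [4] show this for principal component regression with a fixed design, and Wu et al. [14] for gradient descent with a random design. For the MAP predictors, theorem 3 also determines the largest possible improvement.

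**Theorem 4.** *Assume (1) and $n\ge n_0$, and let $1\le q'<q$. Then*
$$R_q\le CR_{q'}\qquad\text{and}\qquad R_q^{1+1/q}\ge c\,R_{q'}^{1+1/q'} .$$
*In particular, $cR_1^{2q/(q+1)}\le R_q\le CR_1$.*

*Proof* The first inequality follows from (12), since $\mathcal E_q\le\mathcal E_{q'}$.

For the second, fix a positive $\beta\ge\kappa$ and put $\rho=\mathcal E_q(\beta)$. We must find $\beta'\ge\kappa$ such that
$$\mathcal E_{q'}(\beta')\le C\rho^{\,q'(q+1)/(q(q'+1))}.$$
If $\rho\ge1$, we may take $\beta'=\beta$. Otherwise let $L\ge1$ and $\beta'=\max(\beta/L,\kappa)$. Then
$$N_2(\beta')\le L^2N_2(\beta),\qquad B_{q'}(\beta')\le B_1(\kappa)+B_{q'}(\beta/L).$$
Put $v_j=\max(u_j,u_0)$, evaluated at $\beta$. The indices with $v_j=1$ contribute at most $B_q(\beta)$ to $B_{q'}(\beta/L)$. Any other index contributes
$$L^{-2q'}\theta_j^2u_j^2v_j^{2q'-2}\le L^{-2q'}\theta_j^2\big(u_j^2v_j^{2q-2}\big)^{q'/q},$$
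because $u_j\le v_j$. By Hölder's inequality,
$$\mathcal E_{q'}(\beta')\le C\big(L^2\rho+L^{-2q'}\rho^{q'/q}\big).$$
Choosing $L^{2q'+2}=\rho^{q'/q-1}$ gives the result. ∎

The next result shows that both inequalities are sharp up to constants. The same distribution is used for both, and only one element of $\Psi$ is changed.

**Theorem 5.** *Let $n\geq n_0$, $d=2n$ and $0<\tau\le2^{-8}$. Suppose that $x$ has covariance matrix $\operatorname{diag}(1,\tau,\dots,\tau)$, and that $y$ is $x_1$ plus independent standard normal noise. Then*
$$R_q\asymp\begin{cases}\tau^{2q/(q+1)}+1/n&\text{if }\Psi=I,\\[2pt] \tau+1/n&\text{if }\Psi=\operatorname{diag}(1,\dots,1,1/\tau).\end{cases}$$

*Proof* In both cases (1) holds with $K=1$. For $\Psi=I$, we have $N_1(\tau)>n/4\ge N_1(16\tau)$, so $\tau\le\kappa\le16\tau$. For $\kappa\le\beta\le1$,
$$\mathcal E_q(\beta)\asymp\beta^{2q}+\tau^2/\beta^2+1/n,$$
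while $\mathcal E_q(\beta)\ge1$ for $\beta\ge1$. Up to constants, the minimum is attained at $\beta=\tau^{1/(q+1)}\ge16\tau$.

For the second $\Psi$, the standard form has eigenvalues $1/\tau,1,\dots,1$. Hence $\kappa\ge1$, and $\mathcal E_q(\beta)=\mathcal E_1(\beta)$ for $\beta\ge\kappa$. Finally, $R_1$ is the same in the two cases, since the predictor with $q=1$ does not involve $\Psi_{yy}$. ∎

For $\Psi=I$ and $\tau=n^{-1/2}$, we get $R_q\asymp n^{-q/(q+1)}$ for each $q$. The rates are thus $n^{-1/2}$, $n^{-2/3}$ and $n^{-3/4}$ for $q=1,2,3$.

The absence of a gain in the second case is an instance of a general phenomenon in high dimensions.

**Theorem 6.** *Assume (1) and $p>n\ge n_0$. Suppose that, in the original coordinates,*
$$\frac1p\operatorname{tr}(\Psi\Sigma^{-1})\le M\,\frac\psi{\sigma^2} \tag{20}$$
*for some $M\ge1$. Then $R_q\ge c\,M^{2-2q}R_1$.*

*Proof* In standard form, (20) gives
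$$\sum_j1/\lambda_j\le\operatorname{tr}\Sigma^{-1}\le Mp\le2Md.$$
Hence at least $d/2\ge n/2$ of the $\lambda_j$ are at least $1/(4M)$, so $\kappa\ge1/(4M)$. For $\beta\ge\kappa$ we then have $u_0\ge1/(4M)$ and $\mathcal E_q(\beta)\ge(4M)^{2-2q}\mathcal E_1(\beta)$. The result follows from (12). ∎

For $\Psi=I$, condition (20) says that $\sigma^2$ is at most $M$ times the harmonic mean of the conditional variances of the $p$ coordinates, each given all the others. It holds with $M=1$ whenever $\Sigma$ is circulant, as for stationary measurements along a closed outline.

*Remark.* Lowering $\Psi_{yy}$, while keeping $\Psi$ positive definite, multiplies all the $\lambda_j$ and $\kappa$ by a common factor smaller than 1. If $\beta$ is scaled likewise, only $u_0$ changes in $\mathcal E_q$, and it cannot increase. Thus a smaller prior conditional variance for the missing coordinate costs at most a constant factor in $R_q$. By theorem 5, it may gain a power of $n$.

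## 6. Asymptotic results

For linear regularization methods, the largest smoothness that a method can exploit is called its qualification [1]. Li, Zhang and Lin [8] proved the corresponding saturation lower bound for kernel ridge regression; see [7] for other linear filters. The next result shows that $q$ plays the role of the qualification for the MAP predictor. In this section $n_0$ and the constants may also depend on $a$, $A$ and $\nu$.

**Theorem 7.** *Assume (1) and $p>n\ge n_0$. Suppose that in standard form $A^{-1}j^{-a}\le\lambda_j\le Aj^{-a}$ for all $j$, where $a>1$ and $A\ge1$.*

*(i) If $\sum_j\theta_j^2\ge1/A$, then $R_q\ge c\,n^{-2aq/(2aq+1)}$.*

*(ii) If $\sum_j\theta_j^2\lambda_j^{-2\nu}\le A$ for some $\nu>0$, then $R_q\le C\,n^{-2a\nu'/(2a\nu'+1)}$, where $\nu'=\min(\nu,q)$.*

*Proof* The assumption on the eigenvalues gives
$$N_2(t)\le N_1(t)\le Ct^{-1/a},\qquad 1+N_2(t)\ge c\min(n,t^{-1/a}),\qquad \kappa\le Cn^{-a},$$
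and $u_0\le Au_j$ for all $j$.

In case (i), $B_q(\beta)\ge c\min(1,\beta)^{2q}$. This gives the required lower bound on $\mathcal E_q(\beta)$ for $\beta\ge n^{-a/(2aq+1)}$. For smaller $\beta$, the term $(1+N_2(\beta))/n$ gives it.

In case (ii), take $\beta=n^{-a/(2a\nu'+1)}$, which exceeds $\kappa$ for $n\ge n_0$. Then $B_q(\beta)\le C\beta^{2\nu'}$ and $(1+N_2(\beta))/n\le C\beta^{2\nu'}$. Finally,
$$B_1(\kappa)\le C\kappa^{2\min(\nu,1)}\le C(\beta^{2\nu'}+1/n).$$
Both claims now follow from (12). ∎

For example, let $a=2$, and let both conditions hold with $\nu\ge2$. Then the best inverse Wishart predictor has excess risk of exact order $n^{-4/5}$, and the best predictor with $q=2$ has exact order $n^{-8/9}$.

## 7. Conclusion

For one missing coordinate and a bounded signal-to-noise ratio, we have determined the optimally tuned risk of the power inverse Wishart MAP predictor up to constants. A larger power never loses more than a constant factor, and it can gain a power of the sample size. The exponent $2q/(q+1)$ is the exact limit of this gain. When $p>n$, an unbounded gain requires the prior to give the missing coordinate a relatively small conditional variance, in the sense that (20) fails for every fixed $M$.

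Our constants are not uniform in $q$ or $K$, and the hyperparameters are non-random, so tuning by cross validation is not covered. The example in [9] predicts a block of coordinates from one joint MAP estimator. For $q\ge2$ this generally differs from predicting the coordinates one at a time, and its risk remains to be studied.

## Appendix A. Moment bounds

We prove (7) using two standard facts (see [5, section 10 and appendix A] and [6]).

(a) If $Z$ is an $N\times k$ standard normal matrix with $2\le k\le N$, its smallest singular value satisfies
$$P\big(1/s_{\min}(Z)\ge t\big)\le\Big(\frac{\mathrm e\sqrt N}{(N-k+1)t}\Big)^{N-k+1}.$$
Hence $E(N/s_{\min}(Z)^2)^{32}\le C$ for $1\le k\le2N/3$ and large $N$.

(b) If $Z$ is standard normal with $n$ rows and $B$ is fixed, then $E\|ZB\|\le\|B\|_F+\sqrt n\,\|B\|$. By Gaussian concentration, the $L^{64}$ norm of $\|ZB\|$ satisfies the same bound up to a constant.

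By interlacing, the eigenvalues $\tilde\lambda_j$ of $\Sigma$ satisfy
$$\sum_j\min(1,\tilde\lambda_j/\ell)\le1+N_1(\ell)\le n/2.$$
Let $H$ be the span of the eigenvectors with $\tilde\lambda_j\ge\ell$, so that $\dim H\le n/2$. Let $Z_H$ be the standardized data in these directions, and let $D_L$ be the restriction of $D$ to $H^\perp$. For a vector $v$ with component $v_H$ in $H$,
$$v^\top(\Sigma+\ell)v\le v_H^\top\Sigma v_H+2\ell|v|^2,\qquad (v_H^\top\Sigma v_H)^{1/2}\le\frac{|Dv|+\|D_L\|\,|v|}{s_{\min}(Z_H)} .$$
Thus
$$\Theta\le2+2\,\frac{n+\|D_L\|^2/\ell}{s_{\min}(Z_H)^2},$$
where the last term is omitted if $H=\{0\}$. On $H^\perp$, the matrix $\Sigma$ has norm at most $\ell$ and trace at most $n\ell/2$. The first part of (7) now follows from (a) and (b).

For a wide spectrum, the numbers $\min(1,16\lambda_i/\kappa)$, $i\ne j$, sum to at least $2n-1$. Decrease them to numbers $\omega_i\in[0,1]$ with sum exactly $2n-1$. Then
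$$G_j\ge\frac\kappa{16n}\sum_{i\ne j}\omega_iz_iz_i^\top .$$
The vector $(\omega_i)$ is a convex combination of zero-one vectors with $2n-1$ ones. The function $M\mapsto\|M^{-1}\|^{16}$ is convex on the positive definite matrices. Jensen's inequality and (a), with $N=2n-1$ and $k=n$, give the second part of (7).

## References

[1] Bauer, F., Pereverzev, S., Rosasco, L., 2007. On regularization algorithms in learning theory. Journal of Complexity 23, 52–72.

[2] Bhatia, R., 1997. Matrix Analysis. Springer.

[3] Cheng, C., Montanari, A., 2024. Dimension free ridge regression. Annals of Statistics 52.

[4] Dhillon, P.S., Foster, D.P., Kakade, S.M., Ungar, L.H., 2013. A risk comparison of ordinary least squares vs ridge regression. Journal of Machine Learning Research 14, 1505–1511.

[5] Halko, N., Martinsson, P.G., Tropp, J.A., 2011. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. SIAM Review 53, 217–288.

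[6] Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

[7] Li, Y., Gan, W., Shi, Z., Lin, Q., 2024. Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599.

[8] Li, Y., Zhang, H., Lin, Q., 2023. On the saturation effect of kernel ridge regression. International Conference on Learning Representations.

[9] Nielsen, S.F., Sporring, J., 2012. Maximum a posteriori covariance estimation using a power inverse Wishart prior. arXiv:1206.2054.

[10] Pisier, G., 1986. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 167–241.

[11] Tsigler, A., Bartlett, P.L., 2023. Benign overfitting in ridge regression. Journal of Machine Learning Research 24.

[12] van Wieringen, W.N., Peeters, C.F.W., 2016. Ridge estimation of inverse covariance matrices from high-dimensional data. Computational Statistics & Data Analysis 103, 284–303.

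[13] Witten, D.M., Tibshirani, R., 2009. Covariance-regularized regression and classification for high dimensional problems. Journal of the Royal Statistical Society B 71, 615–636.

[14] Wu, J., Bartlett, P.L., Lee, J.D., Kakade, S.M., Yu, B., 2025. Risk comparisons in linear regression: Implicit regularization dominates explicit regularization. arXiv:2509.17251.

[15] Zou, D., Wu, J., Braverman, V., Gu, Q., Foster, D.P., Kakade, S.M., 2021. The benefits of implicit regularization from SGD in least squares problems. Advances in Neural Information Processing Systems 34.
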